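# Lower Bounds for Block Methods with Partial Subgradients in Distributed Big-Data Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized block methods for nonsmooth convex optimization update one block of the variable by using the corresponding block of a whole subgradient. In this paper we study what is lost when each block receives an arbitrary partial subgradient instead. We consider 1-Lipschitz convex functions on $\mathbb R^n$ with a minimizer in the unit ball, blocks of at most $2n/3$ coordinates, and at most $n$ agents. The agents observe function values and a partial subgradient for every block, and communicate freely. For large $n$ and small accuracy $\varepsilon$, we show that every deterministic algorithm needs $n\min\{\varepsilon^{-2},n\}$ iterations, up to logarithmic factors. This is $n$ times more than with whole subgradients. With up to $n$ random bits, $\Omega(n\varepsilon^{-2}/\ln n)$ iterations are still needed when $\varepsilon\ge(\ln n/n)^{1/4}$. Both bounds are tight up to logarithmic factors. Finally, $\Theta(n\ln(1/\varepsilon))$ random bits are shown to be necessary and sufficient for an iteration count independent of the dimension.

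## 1 Introduction

Learning and control over networks lead to optimization problems whose variable is too large to be processed or transmitted at once. A standard model is

$$\underset{x\in X}{\text{minimize}}\quad\sum_{i=1}^N\mathbb E[h_i(x;\xi_i)],\tag{1}$$

where agent $i$ knows the convex, possibly nonsmooth function $h_i$, and $x\in\mathbb R^n$ is divided into $B$ blocks. In the Distributed Block Proximal Method of Farina and Notarstefano [1], each agent wakes up at random, draws a block, updates it and broadcasts it.

That update uses one block of a *whole* subgradient. It would be more natural to differentiate with respect to the drawn block only. However, as stressed in [1], *partial* subgradients of different blocks need not form a subgradient when stacked. The cheaper update is therefore offered in [1, Section 4] only for smooth or separable functions. We ask whether this restriction can be removed, by that method or by any other. Three lines of earlier work bear on the question.

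*Block coordinate algorithms*: The randomized block subgradient methods in [1–4] rely on blocks of whole subgradients. For one agent, $O(B/\varepsilon^2)$ block updates suffice, whatever the size of the blocks [2]. It is classical that block minimization can stall at a nonoptimal point of a nonsmooth function [5], and that separability of the nonsmooth part prevents this [6]. Such examples concern specific methods.

*Avoiding nondifferentiable points*: A convex function is differentiable almost everywhere, so a continuous random perturbation of the query removes the difficulty, as in randomized smoothing [7]. Under additional regularity, random initial points and generic stepsizes have a similar effect [8, 9]. Random perturbations also give approximate subgradients from function values [10]. These results do not say how much randomness is necessary.

*Oracle lower bounds*: With whole subgradients, $O(\min\{\varepsilon^{-2},n\ln(1/\varepsilon)\})$ deterministic queries suffice, and randomization brings essentially no gain [11]. With function values alone, a near-quadratic deterministic upper bound is due to Protasov [12], and a near-quadratic lower bound to Kerger [13]. For nonsmooth *nonconvex* problems, dimension-free guarantees require randomization [14]. We are not aware of earlier bounds of this kind for partial subgradients.

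In this paper we bound the number of iterations in terms of the number $k$ of random bits. The oracle returns the function value and a partial subgradient for every block. We assume that the cost is 1-Lipschitz with a minimizer in the unit ball, that no block exceeds $2n/3$ coordinates, and that $N\le n$. For large $n$ and small $\varepsilon$, the results are as follows, up to absolute constants.

| Random bits | Iterations |
|---|---|
| $k=0$ | at least $\frac{n}{\ln(2N)}\min\{\varepsilon^{-2},\frac n{\ln n}\}$ |
| $k=0$ | at most $n\min\{\varepsilon^{-2},n\ln\frac1\varepsilon\}\ln\frac{\ln n}{\varepsilon}$ |
| $k\le n$ | at least $\frac n{\ln n}\min\{\varepsilon^{-2},\sqrt{n/\ln n}\}$ |
| $k\le\frac n{20}\ln\frac1\varepsilon$, with $\varepsilon\ge\frac1n$ | at least $\frac n{\ln n}$ |
| $k\ge Cn\ln\frac1\varepsilon$ | at most $\varepsilon^{-2}$ |

Thus two blocks already cost a factor of nearly $n$. The near-quadratic barrier for function values persists even when every query also returns $n$ partial derivatives. Moreover, random wake-ups and block draws alone cannot give a dimension-free method.

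The main difficulty is that one function must have exact ties at the adaptive queries of exponentially many runs. We create these ties by solving a sequence of optimal transport problems, which give almost every query a subdifferential of large Gaussian measure. A descent direction is then hidden inside these subdifferentials. The transport step adapts the variational argument of [15], and the use of successive orthogonal directions goes back to [11].

Section 2 gives the set-up. Section 3 constructs the resisting oracle, and Section 4 derives the lower bounds. Section 5 provides matching algorithms, and Section 6 concludes.

## 2 Set-up and preliminaries

### 2.1 Notation and definitions

We write $x_\ell$ for the $\ell$-th block of $x$, $[x]_j$ for its $j$-th coordinate, and $e_j$ for the $j$-th unit vector. The norm is Euclidean and $\mathbb B$ is the closed unit ball. The set $\partial_\ell f(x)$ is the subdifferential of $f$ with respect to block $\ell$. It contains the $\ell$-th block of every element of $\partial f(x)$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. Throughout, $n$ exceeds a sufficiently large absolute constant.

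The standard Gaussian measure on a Euclidean space $E$ is denoted by $\gamma_E$, or simply $\gamma$. The *depth* of a point $a$ in a convex set $\mathcal C\subseteq E$ is

$$\operatorname{dep}(a,\mathcal C)=\inf\{\gamma(\mathcal C\cap H): H\text{ is a closed half-space containing }a\}.$$

### 2.2 Optimization with partial subgradients

We consider problem (1) with $X=\mathbb R^n$ and with every $h_i$ equal to the same deterministic function $f$.

**Assumption 1 (Problem structure).**
(A) The function $f:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz, and attains its minimum $f^\star$ at some $x^\star\in\mathbb B$.
(B) No block has more than $2n/3$ coordinates.

**Assumption 2 (Oracle).** There is a fixed map $g:\mathbb R^n\to\mathbb R^n$ with $g_\ell(x)\in\partial_\ell f(x)$ for all $x$ and $\ell$. A query at $x$ returns $(f(x),g(x))$.

**Assumption 3 (Algorithms).** An algorithm draws a *seed* uniformly from $\{0,1\}^k$. At each of $T$ iterations, each of $N\le n$ agents makes one query. Then a point $\hat x$ is returned. The queries and $\hat x$ are arbitrary functions of the seed and of all replies from earlier iterations.

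There is no restriction on communication, memory or arithmetic, so the lower bounds hold on every network. Bits used for a random initial point are part of the seed.

An *instance* is a pair $(f,g)$, fixed before the seed is drawn. We denote by $\mathsf T(k,\varepsilon)$ the least $T$ for which some algorithm achieves $f(\hat x)-f^\star\le\varepsilon$ with probability greater than $1/2$ on every instance.

By Assumption 1(B), the blocks can be divided into two groups of at least $n/3$ coordinates each. Indeed, take a block of size at least $n/3$ if there is one, and otherwise collect blocks until their total size reaches $n/3$. We write $\mathbb R^n=H^1\oplus H^2$ for the resulting decomposition.

**Remark 1.** An elementary argument shows the basic obstruction. For unit vectors $u^r\in H^r$, let

$$f(x)=\max\{-\langle u^1,x\rangle,\,-\langle u^2,x\rangle,\,-1/\sqrt2\}.$$

At points orthogonal to $u^1$ and $u^2$, the reply $(0,0)$ is admissible, although $f^\star=-1/\sqrt2$. If $2^kN(T+1)<n/3$, both vectors can be chosen orthogonal to all queries and outputs generated by such replies. This argument gives no dependence on $\varepsilon$, and says nothing once $k\ge\log_2n$.

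### 2.3 Preliminary results

We use four classical facts.

**Lemma 1.**

(i) (Prékopa [17].) If $\mathcal C\subseteq E^1\oplus E^2$ is convex, then $a\mapsto\gamma_{E^2}\{b:a+b\in\mathcal C\}$ is log-concave on $E^1$.

(ii) (Grünbaum's inequality for log-concave measures [18].) If $\mathcal C$ is convex and $\gamma(\mathcal C)>0$, the barycenter of $\gamma$ restricted to $\mathcal C$ has depth at least $\gamma(\mathcal C)/e$ in $\mathcal C$.

(iii) (Urysohn's inequality [19].) Let $Q\subset\mathbb R^d$ be compact and convex, with the volume of a ball of radius $r$. If $u$ is uniform on the unit sphere, then $\mathbb E\max_{b\in Q}\langle b,u\rangle\ge r$.

(iv) (Concentration on the sphere [20].) If $u$ is uniform on the unit sphere of $\mathbb R^d$ and $\varphi$ is 1-Lipschitz, then $\mathbb E\,e^{\theta(\varphi(u)-\mathbb E\varphi(u))}\le e^{C\theta^2/d}$ for all real $\theta$.

## 3 The resisting oracle

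In this section we answer the queries of all seeds simultaneously. The aim is for almost every reply to lie deep inside a large set of admissible slopes.

Fix a Euclidean space $E$. A *table* is a finite set $P=-P\subset E$ containing $0$, together with an even function $v:P\to\mathbb R$ such that $v(0)=0$. Its *conjugate* and its *cells* are

$$\psi(s)=\max_{p\in P}\{\langle s,p\rangle-v(p)\},\qquad \mathcal C(p)=\{s\in E:\langle s,p\rangle-v(p)=\psi(s)\}.$$

The affine function $\langle s,\cdot\rangle-\psi(s)$ lies below $v$ on $P$, and equals $v$ at $p$ exactly when $s\in\mathcal C(p)$. Cells are closed and convex, and distinct cells meet in a null set. Moreover, $\psi\ge0$ and $\mathcal C(0)=\{\psi=0\}$ is symmetric. If $\mathcal C(0)$ is nonempty, it contains the origin, and hence $v\ge0$.

The first lemma gives new points cells of prescribed measure, while changing the conjugate only on a small set.

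**Lemma 2.** Let $(P,v)$ be a table. Let $d:E\to[0,\infty)$ be even and finitely supported, with $D=\sum_pd(p)<\gamma(\mathcal C(0))$. There is a table $(P',v')$ with $P'=P\cup\operatorname{supp}d$ and $v'\le v$ on $P$, such that

$$\gamma(\mathcal C'(p))\ge d(p)\quad\text{for all }p\in P',\qquad \gamma\{\psi'>\psi\}\le D.$$

*Proof.* Put $v=+\infty$ on $P'\setminus P$. Over $z\in\mathbb R^{P'}$ with $z\le v$, minimize the convex function

$$J(z)=\int\max_{p\in P'}\{\langle s,p\rangle-z_p\}\,\gamma(ds)+\sum_pd(p)z_p .$$

Let $\mu=-\min_pz_p$, which is nonnegative because $z_0\le0$. Since $\gamma$ is centered, the integral is at least $\mu$. Therefore

$$J(z)\ge(1-D)\mu+\sum_pd(p)(z_p+\mu).$$

Each $p\in P'$ has $v(p)<\infty$ or $d(p)>0$, so the feasible sublevel sets are compact and a minimizer exists. By convexity and symmetry, there is an even minimizer $v'$.

The maximum in the integral is attained at a unique $p$ for almost every $s$. Hence $J$ is differentiable, and its partial derivatives at $v'$ are $d(p)-\gamma(\mathcal C'(p))$. Optimality gives $\gamma(\mathcal C'(p))\ge d(p)$, with equality whenever $v'(p)<v(p)$.

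If $\psi'(s)>\psi(s)$, then $s\in\mathcal C'(p)$ for some $p$ with $v'(p)<v(p)$. This proves $\gamma\{\psi'>\psi\}\le D$. Finally, $v'(0)<0$ would give $\psi'>\psi$ on all of $\mathcal C(0)$, whose measure exceeds $D$. Thus $v'(0)=0$. $\square$

Define

$$\lambda=\frac{\max\{2^{-k},n^{-2}\}}{176N},\qquad m=\Big\lfloor\frac n{\ln(1/\lambda)}\Big\rfloor,\qquad L=2n+k.\tag{2}$$

Consider $2^k$ deterministic adaptive *strategies*. In each of $m$ rounds, every strategy asks $N$ points of $E$, and receives a number and a vector for each. Algorithm 1 answers all of them. We write $\psi_t$ and $\mathcal C_t(p)$ for the conjugate and the cells of the table $(P_t,v_t)$.

> **Algorithm 1: Resisting oracle**
>
> **Initialization:** a table $(P_0,v_0)$ with $\gamma(\mathcal C_0(0))\ge1/2$, and no stored vectors.
>
> **Evolution:** for $t=1,\dots,m$
>
> 1. Let $\pi_t(p)$ be the fraction of the $2^kN$ current requests that equal $p$.
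> 2. Set $d_t(p)=\lambda^t\big(\pi_t(p)+\pi_t(-p)\big)/(2n)$.
> 3. Obtain $(P_t,v_t)$ from $(P_{t-1},v_{t-1})$ and $d_t$ by Lemma 2.
> 4. For each requested $p$, keep the stored vector $a(p)$ if it exists and has depth at least $d_t(p)/e$ in $\mathcal C_t(p)$. Otherwise, store the Gaussian barycenter of $\mathcal C_t(p)$ as $a(p)$.
> 5. Reply $(v_t(p),a(p))$ to each request $p$.

A later round may invalidate an earlier reply. The next result shows that this affects few strategies.

**Lemma 3.** Algorithm 1 is well defined. At its end, there is a set $P^*\subseteq P_m$ of at most $2^kNm$ points, and the following hold.

(i) $\psi_m\ge\psi_0$, $\ \gamma(\mathcal C_m(0))\ge\gamma(\mathcal C_0(0))-1/n$, and $v_m\ge0$.

(ii) For each $p\in P^*$, the final vector $a(p)$ has depth at least $e^{-L}$ in $\mathcal C_m(p)$.

(iii) Except for a fraction at most $1/(4n)$, the strategies have asked only points $p\in P^*$, and have always received the final pair $(v_m(p),a(p))$.

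*Proof.* Let $Z_t=\{\psi_t>\psi_{t-1}\}$. By Lemma 2, $\gamma(Z_t)\le\sum_pd_t(p)=\lambda^t/n$. The cell of the origin loses only points of $Z_t$ in round $t$, hence measure at most $1/n$ in total. So Lemma 2 applies in every round, and (i) holds.

Write $Z_{>t}=\bigcup_{r>t}Z_r$. Call a request $p$ in round $t$ *spoiled* if

$$\gamma\big(\mathcal C_t(p)\cap Z_{>t}\big)+\sum_{r>t}d_r(p)>\frac{d_t(p)}{2e}.\tag{3}$$

Let $P^*$ be the set of points having an unspoiled request.

Consider an unspoiled request $p$ in round $t$. The set $\mathcal C_t(p)\setminus Z_{>t}$ has positive measure. For $s$ in this set and $r\ge t$,

$$\psi_r(s)=\psi_t(s)=\langle s,p\rangle-v_t(p)\le\langle s,p\rangle-v_r(p)\le\psi_r(s).$$

Hence $v_r(p)=v_t(p)$ and $\mathcal C_r(p)\supseteq\mathcal C_t(p)\setminus Z_{>t}$.

By step 4 and Lemma 1(ii), the vector returned in round $t$ has depth at least $d_t(p)/e$ in $\mathcal C_t(p)$. Its depth in every later cell $\mathcal C_r(p)$ is therefore at least $d_t(p)/(2e)\ge d_r(p)$, so it is never replaced. Its final depth is at least

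$$\frac{d_t(p)}{2e}\ge\frac{\lambda^m}{4en\,2^kN}\ge\frac{e^{-n}2^{-k}}{4en^2}\ge e^{-L}.$$

This proves (ii), and shows that unspoiled requests receive the final reply.

It remains to count spoiled requests. Since cells overlap only in null sets, the left sides of (3) sum over $p$ to at most $2\sum_{r>t}\lambda^r/n\le4\lambda^{t+1}/n$. The right side of (3) is at least $\lambda^t\pi_t(p)/(4en)$. Thus a fraction at most $16e\lambda\le44\lambda$ of the requests in round $t$ is spoiled. Their number is at most

$$44\lambda\,2^kN=\tfrac14\max\{1,2^kn^{-2}\}.$$

If $2^k\le n^2$, there are none. Otherwise, each round affects a fraction at most $1/(4n^2)$ of the strategies. Since $m\le n$, (iii) follows. $\square$

## 4 Lower bound analysis

The analysis has two parts. First, we show that a deep reply can be explained by two slopes that both decrease along a random direction. Then we repeat the construction to obtain a general bound, which is specialized to different amounts of randomness.

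### 4.1 Hidden descent directions

Set

$$R=2\sqrt{L+n},\qquad\rho=e^{-12-5k/n},\qquad\tau=C_1\sqrt{\frac{\ln n}n}.\tag{4}$$

By Lemma 1(iv), the absolute constant $C_1$ can be chosen so that

$$\mathbb P\big(\varphi(u)>\mathbb E\varphi(u)+\tau R/2\big)\le n^{-6}\tag{5}$$

whenever $\varphi$ is $2R$-Lipschitz and $u$ is a uniform unit vector in dimension at least $n/4$.

**Lemma 4.** Let $E=E^1\oplus E^2$, with both dimensions in $[n/4,n]$. Let $a=a^1+a^2$ have depth at least $e^{-L}$ in a closed convex set $\mathcal C\subseteq E$. Let $u=u^1+u^2$, with independent uniform unit vectors $u^r\in E^r$. There are $s^1,s^2\in\mathcal C$, depending on $u$, such that:

(i) $\|s^r\|\le2R$, and the $E^r$-component of $s^r$ is $a^r$, for $r=1,2$;

(ii) with probability at least $1-4n^{-6}$, both satisfy $\langle s^r,u\rangle\le(\tau-2\rho)R$.

*Proof.* If $a\ne0$, the half-space $\{s:\langle s-a,a\rangle\ge0\}$ has Gaussian measure at most $e^{-\|a\|^2/2}$. Hence $\|a\|\le\sqrt{2L}\le R$.

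We construct $s^1$, the other case being symmetric. By Lemma 1(i), $\phi(z)=\gamma_{E^2}\{b:z+b\in\mathcal C\}$ is log-concave on $E^1$. The set $\{\phi>\phi(a^1)\}$ is convex and does not contain $a^1$. So there is an open half-space of $E^1$, with $a^1$ on its boundary, on which $\phi\le\phi(a^1)$. Let $H$ be its closure. Then

$$e^{-L}\le\gamma\big(\mathcal C\cap(H\oplus E^2)\big)\le\phi(a^1).$$

Let $q=\dim E^2$ and $Q=\{b\in E^2:a^1+b\in\mathcal C,\ \|b\|\le R\}$. Markov's inequality applied to $e^{\|b\|^2/4}$ gives

$$\gamma_{E^2}\{\|b\|>R\}\le2^{q/2}e^{-R^2/4}\le e^{-L}/2 .$$

Thus $\gamma_{E^2}(Q)\ge e^{-L}/2$, and $Q$ has volume at least $(2\pi)^{q/2}e^{-L}/2$. The unit ball of $E^2$ has volume at most $(2\pi e/q)^{q/2}$. Therefore $Q$ has the volume of a ball of radius at least

$$\tfrac12\sqrt{q/e}\;e^{-L/q}\ \ge\ \frac{\sqrt n}{4\sqrt e}\,e^{-8-4k/n}\ \ge\ 2\rho R .$$

The last step uses $R\le2\sqrt{3n}\,e^{k/n}$ and $16\sqrt{3e}<e^4$.

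Put $s^1=a^1+b$, where $b$ minimizes $\langle b,u^2\rangle$ over $Q$. Then (i) holds, and

$$\langle s^1,u\rangle=\langle a^1,u^1\rangle+\min_{b\in Q}\langle b,u^2\rangle .$$

Both terms are $R$-Lipschitz. The first has mean zero, and the second has mean at most $-2\rho R$ by Lemma 1(iii). Applying (5) to the two terms for each of $s^1,s^2$ proves (ii). $\square$

### 4.2 The general bound

**Theorem 1.** Let Assumptions 1–3 hold, and let $m$ and $\rho$ be given by (2) and (4). There is an absolute constant $c_0>0$ with the following property. If $K$ is a positive integer such that

$$K\le c_0\frac{\rho^2}{\varepsilon^2}\qquad\text{and}\qquad K\le c_0\max\Big\{\rho\sqrt{\frac n{\ln n}},\ \frac{\rho^2n}{k+\ln n}\Big\},\tag{6}$$

then $\mathsf T(k,\varepsilon)\ge Km$. The hard function can be taken piecewise affine.

*Proof.* For small $c_0$, (6) implies $K\le n/12$ and $\tau\le\rho$. Consider an algorithm with $T<Km$. Extend it to $Km$ iterations by letting it query its output in the remaining ones. We simulate all seeds for $K$ *phases* of $m$ iterations, discarding a few seeds in each phase.

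Phase $j$ takes place in $E_j=E_j^1\oplus E_j^2$, and ends with the choice of unit vectors $u_j^r\in E_j^r$. Here $E_j^r$ is the orthogonal complement of $u_1^r,\dots,u_{j-1}^r$ in $H^r$, so its dimension is at least $n/4$. Write $u_j=u_j^1+u_j^2$, and let $\Pi_j$ be the orthogonal projection onto $E_j$. In this proof, $P_j^*$, $v_j$, $\psi_j$, $\mathcal C_j$ and $a_j$ denote the *final* objects of Algorithm 1 in phase $j$.

*Step 1: records.* Each $p\in P_j^*$ will produce a *record* $(j,p)$. It carries the two slopes $s^1,s^2\in\mathcal C_j(p)$ that Lemma 4 assigns to $a_j(p)$ and $u_j$. Its two *pieces* are the affine functions $x\mapsto\langle s^r,x\rangle-\psi_j(s^r)$. Both equal $v_j(p)$ whenever $\Pi_jx=p$.

For a set $\mathcal R$ of records, let $F_{\mathcal R}$ be the maximum of their pieces, with $F_\emptyset=-\infty$. Given $x$, order the records by phase. Within phase $j$, put $(j,\Pi_jx)$ first if it exists, and the others in a fixed order. The record *selected* at $x$ is the first one in $\mathcal R$ with a piece attaining $F_{\mathcal R}(x)$.

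If the selected record is $(j,p)$ with $p=\Pi_jx$, set $G_{\mathcal R}(x)=a_j(p)$. Otherwise, let $G_{\mathcal R}(x)$ be the slope of its first active piece. In the first case both pieces are active, and $a_j(p)$ agrees with $s^1$ on $H^1$ and with $s^2$ on $H^2$. So in either case, each block of $G_{\mathcal R}(x)$ is a partial subgradient of $F_{\mathcal R}$ at $x$.

*Step 2: the replies in phase $j$.* Let $\mathcal R_{j-1}$ be the set of records retained from earlier phases, with $\mathcal R_0=\emptyset$. Run Algorithm 1 in $E_j$, with one strategy for each seed. The initial table is $P=\{0\}$ for $j=1$, and is given in Step 4 for later phases. Discarded seeds always ask the origin.

When any other seed queries $x$, its strategy asks $p=\Pi_jx$ and obtains a pair $(v,a)$. The algorithm receives

$$\frac1{2R}\big(F_{\mathcal R_{j-1}}(x),G_{\mathcal R_{j-1}}(x)\big)\quad\text{if }F_{\mathcal R_{j-1}}(x)\ge v,\qquad\frac1{2R}(v,a)\quad\text{otherwise}.\tag{7}$$

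At the end of the phase, discard the exceptional seeds of Lemma 3(iii). For the remaining seeds, $p\in P_j^*$ and $(v,a)=(v_j(p),a_j(p))$. We say that the query *uses* the selected record of $\mathcal R_{j-1}$ in the first case of (7), and the record $(j,p)$ in the second.

*Step 3: the choice of $u_j$.* Everything constructed so far is fixed. Draw $u_j^1,u_j^2$ uniformly and create the records of phase $j$. Then delete

- each new record having a slope with $\langle s,u_j\rangle>-\rho R$, and
- each record of $\mathcal R_{j-1}$ having a slope with $\langle s,u_j\rangle>\tau R$.

Let $\mathcal R_j$ consist of the remaining records, and discard every seed that has used a deleted one.

By Lemma 4 and (5), each record is deleted with probability at most $4n^{-6}$. A seed uses at most $NKm\le n^3$ records. By Markov's inequality, the fraction of seeds discarded in this step exceeds $1/(4n)$ with probability at most $16n^{-2}$.

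We also control the accumulated correlations. Let $j(s)$ be the phase in which slope $s$ was created, and let $\theta=\sqrt{n(k+\ln n)/K}$. Define

$$\Phi_j=\sum_{s:\,j(s)\le j}\exp\Big(\frac\theta R\sum_{i=j(s)+1}^j\langle s,u_i\rangle\Big),\qquad\Phi_0=0,$$

where deleted slopes are included. Each of the at most $2^{k+1}n^2$ new slopes contributes $1$. Lemma 1(iv) therefore gives

$$\mathbb E\Phi_j\le e^{C\theta^2/n}\big(\Phi_{j-1}+2^{k+1}n^2\big).$$

With probability at least $1/(n+1)$, $\Phi_j$ is at most $1+1/n$ times the right side. Since $1/(n+1)>16n^{-2}$, we can fix $u_j$ so that this holds and a fraction at most $1/(4n)$ of the seeds is discarded.

*Step 4: the next table.* Project the points of the final table onto $E_{j+1}$, keeping the smallest value when projections coincide. Since $v_j\ge0$, the result is a table. Its conjugate is the restriction of $\psi_j$ to $E_{j+1}$, and its cell at the origin is $\mathcal C_j(0)\cap E_{j+1}$.

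The Gaussian measure of the sections of $\mathcal C_j(0)$ parallel to $E_{j+1}$ is an even log-concave function of their offset. It is therefore largest for the central section. By induction and Lemma 3(i),

$$\gamma_{E_{j+1}}\big(\mathcal C_j(0)\cap E_{j+1}\big)\ge\gamma_{E_j}\big(\mathcal C_j(0)\big)\ge1-j/n\ge\tfrac12 .$$

So the next phase can start from this table. Moreover, $\psi_i\ge\psi_j$ on $E_i$ for all $i\ge j$. Consequently,

$$\langle s,x\rangle-\psi_i(s)\le v_j(\Pi_jx)\qquad\text{if }i\ge j,\ s\in E_i,\ \Pi_jx\in P_j^*.\tag{8}$$

*Step 5: the instance.* After the last phase, define

$$f(x)=\max\Big\{\frac{F_{\mathcal R_K}(x)}{2R},\,-2\varepsilon\Big\}.$$

Let $g=G_{\mathcal R_K}/(2R)$ where the first term attains the maximum, and $g=0$ elsewhere. The function $f$ is convex and 1-Lipschitz, and $g$ satisfies Assumption 2 by Step 1. We next show that $f$ attains the value $-2\varepsilon$ in $\mathbb B$.

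Let $s$ be a slope of a record in $\mathcal R_K$. Step 3 gives $\Phi_K\le e\,2^{k+1}n^3e^{C\theta^2K/n}$. Together with the deletion rule, this yields

$$\sum_{i>j(s)}\langle s,u_i\rangle\le R\min\Big\{K\tau,\ C\sqrt{\frac{K(k+\ln n)}n}\Big\}\le\frac{\rho R}2,$$

where the last inequality follows from (6) for small $c_0$. Also, $\langle s,u_{j(s)}\rangle\le-\rho R$, and $s$ is orthogonal to $u_i$ for $i<j(s)$. Hence $w=\sum_iu_i$ satisfies $\langle s,w\rangle\le-\rho R/2$.

We have $\|w\|=\sqrt{2K}$, and all pieces are nonpositive at the origin. Thus, by (6),

$$\frac{F_{\mathcal R_K}(w/\|w\|)}{2R}\le-\frac{\rho}{4\sqrt{2K}}\le-2\varepsilon .$$

So $f^\star=-2\varepsilon$, and Assumption 1(A) holds.

*Step 6: the instance reproduces the simulation.* The fraction of discarded seeds is at most $K/(2n)<1/2$. Consider a seed that was never discarded and one of its queries $x$ in phase $j$. Let $p=\Pi_jx$. The record used by this query belongs to $\mathcal R_K$.

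At $x$, the pieces of $\mathcal R_K$ from phases before $j$ are at most $F_{\mathcal R_{j-1}}(x)$. By (8), all its other pieces are at most $v_j(p)$. The used record attains the larger of these two numbers, so

$$F_{\mathcal R_K}(x)=\max\{F_{\mathcal R_{j-1}}(x),v_j(p)\}\ge0 .$$

Every record of $\mathcal R_K$ that precedes the used one in the order of Step 1 belongs to $\mathcal R_{j-1}$, and its pieces are strictly below this value. Hence the used record is the one selected, and $(f(x),g(x))$ equals the reply (7).

By induction on the iterations, this seed behaves on $(f,g)$ exactly as in the simulation. Its output is one of its queries, so $f(\hat x)-f^\star\ge2\varepsilon$. The algorithm therefore fails for more than half of the seeds. $\square$

### 4.3 Special cases

**Corollary 1.** Let Assumptions 1–3 hold. There are absolute constants $c,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.

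(i) $\displaystyle\mathsf T(0,\varepsilon)\ge\frac{cn}{\ln(2N)}\min\Big\{\frac1{\varepsilon^2},\frac n{\ln n}\Big\}$.

(ii) If $k\le n$, then $\displaystyle\mathsf T(k,\varepsilon)\ge\frac{cn}{\ln n}\min\Big\{\frac1{\varepsilon^2},\sqrt{\frac n{\ln n}}\Big\}$.

(iii) If $\varepsilon\ge1/n$ and $k\le\frac n{20}\ln\frac1\varepsilon$, then $\displaystyle\mathsf T(k,\varepsilon)\ge\frac{cn}{\ln n}$.

*Proof.* By (2), $m\ge cn/\ln n$ always, and $m\ge cn/\ln(2N)$ when $k=0$. In (i) and (ii) we have $\rho\ge e^{-17}$, and we take the largest $K$ allowed by (6). It is positive for small $\varepsilon_0$ and large $n$. In (iii) we have $\rho\ge e^{-12}\varepsilon^{1/4}\ge e^{-12}n^{-1/4}$, so $K=1$ satisfies (6). $\square$

The next result concerns the random wake-ups and block draws of [1], combined with any update rule.

**Corollary 2.** Let Assumptions 1 and 2 hold. Consider a method in which each of $N\le n$ agents makes at most one query per iteration. Suppose its only randomness is that, at each iteration, each agent stays idle or draws a block with prescribed probabilities. If on every instance it returns an $\varepsilon_0$-optimal point with probability at least $2/3$ after $T$ iterations, then

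$$T\ge\frac{cn}{N\ln n}.$$

*Proof.* The draws have at most $(B+1)^{NT}$ outcomes. Let $k=\lceil NT\log_2(B+1)\rceil+3$, and round their probabilities down to multiples of $2^{-k}$. This removes mass at most $1/8$. So $k$ fair bits simulate the method with success probability at least $2/3-1/8>1/2$. If $k\le n$, apply Corollary 1(ii). Otherwise, $NT\log_2(n+1)\ge n-4$. $\square$

## 5 Matching algorithms

Both algorithms in this section use one agent and work for every block partition.

### 5.1 A deterministic algorithm

**Theorem 2.** Let Assumptions 1(A) and 2 hold, and let $0<\varepsilon\le1/2$. Then

$$\mathsf T(0,\varepsilon)\le Cn\min\Big\{\frac1{\varepsilon^2},\,n\ln\frac1\varepsilon\Big\}\ln\frac{\ln n}\varepsilon .$$

*Proof.* Let $\eta=\varepsilon/44$ and $x\in\mathbb B$. We compute an approximate subgradient $\hat g$ at $x$ one coordinate at a time. In doing so we shrink a ball, which initially has center $x$ and radius $\eta$.

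For coordinate $j$, take the middle half of the diameter of the current ball parallel to $e_j$. Along this segment, $[g]_j$ is nondecreasing with values in $[-1,1]$. Hence $\operatorname{arsinh}(\sqrt n\,[g]_j)$ increases by $O(\ln n)$. Bisect repeatedly, keeping the half with the smaller increase.

After $O(\ln(\ln n/\eta))$ queries, we obtain a segment with endpoints $z\pm he_j$ on which the increase is at most $\eta$. Let $\beta_-\le\beta_+$ be the values of $[g]_j$ at its endpoints. Since $\cosh$ varies by a factor at most $3$ on an interval of length $\eta$,

$$\beta_+-\beta_-\le3\eta\big(|\beta|+n^{-1/2}\big)\qquad\text{for all }\beta\in[\beta_-,\beta_+].$$

Set $[\hat g]_j=\beta_+$, and pass to the ball of center $z$ and radius $h\eta/(2\sqrt n)$. It lies inside the previous ball. For $y$ in the new ball and $s\in\partial f(y)$,

$$[s]_j\le\frac{f(y+he_j)-f(y)}h\le\frac{f(z+he_j)-f(z)}h+\frac\eta{\sqrt n}\le\beta_++\frac\eta{\sqrt n}.$$

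Similarly, $[s]_j\ge\beta_--\eta/\sqrt n$. It follows that $|[\hat g-s]_j|\le\eta(3|[s]_j|+7n^{-1/2})$.

After all coordinates, a subgradient $s$ at the final center satisfies $\|\hat g-s\|\le10\eta$. That center is within $\eta$ of $x$, so

$$f(y)\ge f(x)+\langle\hat g,y-x\rangle-22\eta\qquad\text{for all }y\in\mathbb B .$$

The error term equals $\varepsilon/2$. With these vectors, the averaged projected subgradient method on $\mathbb B$ reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ steps.

Alternatively, run the center-of-gravity method [11]. If $\hat g=0$ at some center, that center is already $\varepsilon$-optimal. Otherwise, within $O(n\ln(1/\varepsilon))$ steps, the cut at some center $x$ removes a point $y$ of $x^\star+\frac\varepsilon4(\mathbb B-x^\star)$. Then $f(x)\le f(y)+\varepsilon/2\le f^\star+\varepsilon$, so it suffices to return the center of smallest value. $\square$

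### 5.2 A randomized algorithm

The next result combines a discrete form of randomized smoothing with Newman's argument for shortening a seed [16].

**Theorem 3.** Let Assumptions 1(A) and 2 hold, and let $0<\varepsilon\le1/2$. If $k\ge Cn\ln(1/\varepsilon)$, then $\mathsf T(k,\varepsilon)\le C/\varepsilon^2$.

*Proof.* Let $\eta=1/\lceil120/\varepsilon\rceil$, $T=\eta^{-2}$ and $\sigma=\eta^2/\sqrt n$. Let $\zeta\in\mathbb Z^n$ have independent coordinates with $\mathbb P([\zeta]_j=i)$ proportional to $e^{-\eta|i|}$. Then $\mathbb E\|\zeta\|^2\le2n/\eta^2$. With independent copies $\zeta^t$ and $x^0=0$, set

$$x^{t+1}=\operatorname{round}\Big(\Pi_{\mathbb B}\big(x^t-\eta\,g(x^t+\sigma\zeta^t)\big)\Big),\qquad\hat x=\frac1T\sum_{t<T}x^t .$$

Here $\Pi_{\mathbb B}$ is the projection onto $\mathbb B$, and each coordinate is rounded toward zero to a multiple of $\sigma$.

Fix $x\in\mathbb B$. Write $G(\zeta)=g(x+\sigma\zeta)$, and choose $s(\zeta)\in\partial f(x+\sigma\zeta)$. Convexity along $e_j$ gives

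$$[s(\zeta-e_j)]_j\le[G(\zeta)]_j\le[s(\zeta+e_j)]_j .$$

A shift by $\pm e_j$ changes each probability by a factor in $[e^{-\eta},e^\eta]$. Therefore

$$\big|\mathbb E[G-s]_j\big|\le2\eta\,\mathbb E|[s]_j|,\qquad\mathbb E\,[G]_j^2\le4\,\mathbb E\,[s]_j^2 .$$

Hence $\|\mathbb E(G-s)\|\le2\eta$ and $\mathbb E\|G\|^2\le4$. Since $\langle s,x-x^\star\rangle\ge f(x)-f^\star-2\sigma\|\zeta\|$, we obtain

$$\langle\mathbb EG,x-x^\star\rangle\ge f(x)-f^\star-7\eta .$$

Rounding stays in $\mathbb B$ and increases the squared distance to $x^\star$ by at most $4\eta^2$. Thus

$$\mathbb E\|x^{t+1}-x^\star\|^2\le\mathbb E\|x^t-x^\star\|^2-2\eta\big(\mathbb Ef(x^t)-f^\star\big)+22\eta^2 .$$

Summing gives $\mathbb Ef(\hat x)-f^\star\le12\eta\le\varepsilon/10$, so the success probability is at least $9/10$. Now replace by zero every $\zeta^t$ of norm greater than $5\sqrt n/\eta^2$. By Markov's inequality, this changes the run with probability at most $2/25$. The success probability remains at least $4/5$.

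Iterates, perturbations and outputs now range over fixed finite sets. A ball of radius $r\sqrt n$, with $r\ge1$, contains at most $(Cr)^n$ integer points. So each of these sets has at most $W=(C/\eta)^{4n}$ elements.

Success depends on the instance only through the transition map $(x^t,\zeta^t)\mapsto x^{t+1}$ and the set of $\varepsilon$-optimal outputs. There are at most $W^{W^2}2^W$ such pairs. Sample $2^k\ge CW^3$ perturbation sequences independently. By Hoeffding's inequality and a union bound, some resulting list has success frequency at least $2/3$ on every instance. Fix that list, and let the seed select one of its entries. This needs $O(n\ln(1/\varepsilon))$ bits. $\square$

The list of sequences is shown to exist, but is not constructed explicitly. For fixed $\varepsilon\le\varepsilon_0$ and growing $n$, Theorem 3 and Corollary 1(iii) place the threshold for dimension-free optimization at $\Theta(n\ln(1/\varepsilon))$ bits, with absolute constants.

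**Remark 2.** If continuous randomness is available, the method of [1] admits a simple repair for 1-Lipschitz costs $h_i(\cdot;\xi_i)$. Each agent evaluates its partial subgradient at $y_i^t+\sigma\zeta$, where $y_i^t$ is its consensus average and $\zeta$ is a fresh uniform point of $\mathbb B$. The cost is almost surely differentiable there. The iteration is then exactly that of [1] for the functions $h_i(x+\sigma\zeta;\xi_i)$, which differ from the original ones by at most $\sigma$. Corollary 2 shows that some randomness beyond wake-ups and block draws is necessary for a dimension-free guarantee.

## 6 Conclusions

We have shown that the use of whole subgradients in the Distributed Block Proximal Method reflects a limitation shared by all algorithms with little randomness. When no block holds more than two thirds of the coordinates, adverse tie-breaking between blocks slows deterministic algorithms by a factor of nearly $n$. For fixed small $\varepsilon$, dimension-free convergence requires $\Theta(n\ln(1/\varepsilon))$ random bits, and that many suffice.

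The bounds on the number of iterations are tight only up to logarithmic factors. For $k$ of order $n$, they match only when $\varepsilon$ is at least about $n^{-1/4}$, and the complexity at smaller $\varepsilon$ remains open.

## References

[1] F. Farina and G. Notarstefano, "Randomized block proximal methods for distributed stochastic big-data optimization," *IEEE Trans. Automatic Control*, 2021. arXiv:1905.04214.

[2] C. D. Dang and G. Lan, "Stochastic block mirror descent methods for nonsmooth and stochastic optimization," *SIAM J. Optimization*, 2015.

[3] Yu. Nesterov, "Subgradient methods for huge-scale optimization problems," *Mathematical Programming*, 2014.

[4] L. Zhao, D. Chen, D. Zhu, and X. Li, "Randomized coordinate subgradient method for nonsmooth composite optimization," arXiv:2206.14981.

[5] H.-J. M. Shi, S. Tu, Y. Xu, and W. Yin, "A primer on coordinate descent algorithms," arXiv:1610.00040.

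[6] P. Tseng, "Convergence of a block coordinate descent method for nondifferentiable minimization," *J. Optimization Theory and Applications*, 2001.

[7] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM J. Optimization*, 2012.

[8] J. Bolte and E. Pauwels, "A mathematical model for automatic differentiation in machine learning," *NeurIPS*, 2020.

[9] P. Bianchi, W. Hachem, and S. Schechtman, "Convergence of constant step stochastic gradient descent for non-smooth non-convex functions," *Set-Valued and Variational Analysis*, 2022.

[10] Y. T. Lee, A. Sidford, and S. Vempala, "Efficient convex optimization with membership oracles," *COLT*, 2018.

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] V. Yu. Protasov, "Algorithms for approximate calculation of the minimum of a convex function from its values," *Mathematical Notes*, 1996.

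[13] P. Kerger, "Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values," preprint, 2026.

[14] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis, "Deterministic nonsmooth nonconvex optimization," *COLT*, 2023.

[15] F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, 1998.

[16] I. Newman, "Private vs. common random bits in communication complexity," *Information Processing Letters*, 1991.

[17] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, 1973.

[18] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, 2007.

[19] S. Artstein-Avidan, A. Giannopoulos, and V. D. Milman, *Asymptotic Geometric Analysis, Part I*. American Mathematical Society, 2015.

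[20] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
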